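\documentclass[12pt,a4paper]{article}

\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\ER}{{\it ER}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\ep}{\epsilon}
\newcommand{\contig}{\mathrel{\vartriangleleft}}
\newcommand{\Cmax}{|\mathscr{C}_{\max}|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Remote contiguity of Erd\H os-R\'enyi graphs\\
  without the central limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Remote contiguity transfers an asymptotic property from one sequence of
random graphs to another when its probability of failure decays fast
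enough. For graphs with independent edges, Kleijn and Rizzelli determined
the required rate of decay, assuming that the log-likelihood ratio has
diverging variance and satisfies Lindeberg's condition. We prove both
directions of their criterion from the inequalities of Chebyshev and
Cauchy-Schwarz, with no limit theorem. Sufficiency needs neither
assumption. Their explicit sufficient rate $o(\exp(-R_n))$, where $R_n$
is the sum of the edgewise $\chi^2$-divergences, follows from a single
second moment. The assertion in their preprint that this rate is also
necessary is false: if edge probabilities stay away from one, relative
perturbations vanish uniformly and $R_n\to\infty$, then the critical
exponent is asymptotic to $R_n/2$.\\[.3em]
{\bf Keywords} random graphs, remote contiguity, second moment method,
change of measure\\
{\bf MSC} 05C80, 60G30, 60E15.
\end{abstract}

\section{Asymptotic properties of perturbed random graphs}
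\label{sec:intro}

A limit theorem for the Erd\H os-R\'enyi (\ER) graph often survives a
small change in the edge probabilities. One can show this without
revisiting its proof, by comparing the original laws $(P_n)$ with the
perturbed laws $(Q_n)$. \citet{Janson10} does so by means of asymptotic
equivalence and of contiguity, $Q_n\contig P_n$, which means that
$Q_n(A_n)\to0$ for all events with $P_n(A_n)\to0$. Larger perturbations
become accessible if one knows how fast $P_n(A_n)$ decays. Call a
positive sequence $a_n\to0$ a \emph{rate}. Following \citet{Kleijn21},
$(Q_n)$ is \emph{$a_n$-remotely contiguous} with respect to $(P_n)$,
written $Q_n\contig a_n^{-1}P_n$, if all sequences of events satisfy
\[
  P_n(A_n)=o(a_n)\quad\Rightarrow\quad Q_n(A_n)=o(1).
\]

\subsection{Rates of remote contiguity}

The main result of \citet{KR} identifies the admissible rates for graphs
with independent edges. Let $K_n$ and $s_n^2$ be the mean and variance of
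$\log(dQ_n/dP_n)$ under $Q_n$. If $s_n\to\infty$ and Lindeberg's condition
holds, their lemmas~3.4 and~3.5 say that
\[
  Q_n\contig a_n^{-1}P_n
  \quad\Longleftrightarrow\quad
  \frac{K_n+\log(a_n)}{s_n}\to-\infty.
\]
For uniformly small relative perturbations, their lemma~3.7 deduces the
explicit sufficient condition $a_n=o(\exp(-R_n))$, with $R_n$ as in
\eqref{eq:R} below. This is the form used in their applications.
(Throughout, numbering and comments refer to the preprint of February
2024. We have not compared it with the journal text.)

Their proof, the only earlier one known to us, invokes the
Lindeberg-Feller theorem in both directions, together with a remote
version of Le~Cam's first lemma from \citep{Kleijn21}. The explicit
condition then takes expansions of the variance and a Lyapunov estimate,
and the contiguous case takes a separate tightness argument.

Here these steps are replaced by three inequalities that hold for fixed
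$n$. Chebyshev's inequality gives sufficiency. The Cauchy-Schwarz
inequality gives the explicit condition and contiguity directly. For
necessity we apply the same two tools to a \emph{third} \ER\ graph,
obtained by moving the edge probabilities of $Q_n$ slightly further away
from those of $P_n$. Neither weak convergence nor the normal distribution
enters.

The tools are classical. The Cauchy-Schwarz step is the second moment
method for contiguity (see, for example, \citealp{Kunisky19}, lemma~1.13).
The Chebyshev step is the usual converse argument for Stein's lemma in
hypothesis testing, whose refinement by normal approximation goes back
to \citet{Strassen62}. Estimating a tail by a change of measure is due to
\citet{Cramer38}; for lower bounds on tails of sums of indicators through
H\"older's inequality, see \citep{JW16}, subsection~2.2. The event that
witnesses necessity is taken from \citep{KR}. Our contribution is the
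observation that a linear, truncated shift of the edge probabilities lets
these tools prove the whole criterion in a few lines.

One assertion of \citep{KR} has to be corrected: lemma~3.7 there also
states that $a_n=o(\exp(-R_n))$ is necessary. Example~\ref{ex:counter}
refutes this, and corollary~\ref{cor:exact} gives a necessary and
sufficient condition under the same hypotheses.

Section~\ref{sec:ER} fixes notation and states the theorem.
Section~\ref{sec:RC} contains its proof and the correction.
Section~\ref{sec:conn} draws the consequences for connected components,
and section~\ref{sec:conc} discusses the hypotheses.

\section{Inhomogeneous \ER\ graphs and their likelihood ratios}
\label{sec:ER}

Let $e$ range over the edges of the complete graph on $n\geq2$ vertices,
and let $Y_e$ indicate the presence of $e$. Under $P_n$ and $Q_n$ the
$Y_e$ are independent, with means $p_e\in(0,1)$ and $q_e\in(0,1)$
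respectively. Quantities indexed by $e$ may depend on $n$. Put
\[
  v_e=q_e(1-q_e),\qquad
  k_e=\log\frac{q_e(1-p_e)}{p_e(1-q_e)},\qquad
  l_e=\log\frac{1-q_e}{1-p_e}.
\]
The log-likelihood ratio and its mean and variance under $Q_n$ are
\[
  L_n=\log\frac{dQ_n}{dP_n}=\sum_e(k_eY_e+l_e),\qquad
  K_n=\sum_e(k_eq_e+l_e),\qquad
  s_n^2=\sum_ek_e^2v_e.
\]
Given a rate $(a_n)$, we write
\begin{equation}
  \label{eq:R}
  \Delta_n=K_n+\log(a_n),\qquad
  R_n=\sum_e\frac{(q_e-p_e)^2}{p_e(1-p_e)}.
\end{equation}
Lindeberg's condition requires that, for every $\ep>0$,
\begin{equation}
  \label{eq:lind}
  \Lambda_n(\ep):=\frac1{s_n^2}\sum_e\EE_{Q_n}\Bigl(k_e^2(Y_e-q_e)^2\,
  1_{\{|k_e(Y_e-q_e)|>\ep s_n\}}\Bigr)\to0.
\end{equation}

\begin{theorem}
\label{thm:main}
Let $(P_n)$ and $(Q_n)$ be as above and let $(a_n)$ be a rate.
\begin{itemize}
\item[(i)] If $s_n>0$ and $\Delta_n/s_n\to-\infty$, then
  $Q_n\contig a_n^{-1}P_n$.
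\item[(ii)] If $s_n\to\infty$ and \eqref{eq:lind} holds, then
  $Q_n\contig a_n^{-1}P_n$ implies $\Delta_n/s_n\to-\infty$.
\item[(iii)] If $a_n=O(\exp(-R_n))$, then $Q_n\contig a_n^{-1}P_n$.
  If $R_n=O(1)$, then $Q_n\contig P_n$.
\end{itemize}
\end{theorem}

Part (i) is lemma~3.4 of \citep{KR}, without the assumptions
$s_n\to\infty$ and \eqref{eq:lind}. Part (ii) is their lemma~3.5 (see
remark~\ref{rem:abs}). Part (iii) contains their proposition~3.2 and
both sufficiency assertions of their lemma~3.7, with no restriction on
the size of the perturbation. It also contains corollary~2.12(ii) of
\citep{Janson10} for non-random edge probabilities, which gives
contiguity when $\max_ep_e\leq0.9$ and $\sum_e(q_e-p_e)^2/p_e=O(1)$.

\section{Remote contiguity from second moments}
\label{sec:RC}

We prove parts (i) and (iii) in subsection~\ref{sub:suff} and part (ii)
in subsection~\ref{sub:nec}. Subsection~\ref{sub:pert} evaluates the
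criterion for small perturbations.

\subsection{Sufficient conditions}
\label{sub:suff}

\begin{lemma}
\label{lem:upper}
Every event $A$ satisfies
\begin{equation}
  \label{eq:CS}
  Q_n(A)^2\leq\exp(R_n)\,P_n(A),
\end{equation}
and, if $\Delta_n<0$,
\begin{equation}
  \label{eq:Cheb}
  Q_n(A)\leq\frac{P_n(A)}{a_n}+\frac{s_n^2}{\Delta_n^2}.
\end{equation}
\end{lemma}
\begin{proof}
By Cauchy-Schwarz, $Q_n(A)^2\leq P_n(A)\,\EE_{P_n}(dQ_n/dP_n)^2$, and by
independence,
\[
  \EE_{P_n}\Bigl(\frac{dQ_n}{dP_n}\Bigr)^2
  =\prod_e\Bigl(\frac{q_e^2}{p_e}+\frac{(1-q_e)^2}{1-p_e}\Bigr)
  =\prod_e\Bigl(1+\frac{(q_e-p_e)^2}{p_e(1-p_e)}\Bigr)\leq\exp(R_n).
\]
For \eqref{eq:Cheb}, the part of $A$ on which $dQ_n/dP_n\leq a_n^{-1}$
has $Q_n$-probability at most $P_n(A)/a_n$. On the remaining part
$L_n-K_n>-\Delta_n$, which has $Q_n$-probability at most
$s_n^2/\Delta_n^2$ by Chebyshev's inequality.
\end{proof}

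Part (i) of theorem~\ref{thm:main} is immediate from \eqref{eq:Cheb},
and part (iii) from \eqref{eq:CS}.

\subsection{Necessary conditions}
\label{sub:nec}

For the converse we show that $L_n$ exceeds its mean by any fixed number
of standard deviations with non-vanishing probability. For $s_n>0$ and
$t>0$, let
\[
  \theta_n(t)=\frac1{s_n^2}\sum_{e:\,|k_e|\leq s_n/t}k_e^2v_e
\]
be the share of the variance that comes from edges with small
coefficients.

\begin{lemma}
\label{lem:lower}
If $s_n>0$ and $t>0$, the event $B=\{L_n>K_n+(t\theta_n(t)-2)s_n\}$
satisfies $Q_n(B)\geq\frac14\exp(-t^2)$.
\end{lemma}
\begin{proof}
Let $Q_n'$ be the law of the \ER\ graph with edge probabilities
\[
  q_e'=q_e+\frac{tk_e}{s_n}\,v_e\,1_{\{|k_e|\leq s_n/t\}}.
\]
Since $|q_e'-q_e|\leq v_e<\min(q_e,1-q_e)$, we have $0<q_e'<1$. Since
$x(1-x)$ is $1$-Lipschitz on $[0,1]$, also $q_e'(1-q_e')\leq2v_e$. So
under $Q_n'$ the sum $L_n$ has mean $K_n+t\theta_n(t)s_n$ and variance at
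most $2s_n^2$, and Chebyshev's inequality gives $Q_n'(B)\geq1/2$. As
$\sum_e(q_e'-q_e)^2/v_e=t^2\theta_n(t)\leq t^2$, inequality \eqref{eq:CS}
with $(Q_n',Q_n)$ in place of $(Q_n,P_n)$ gives
$1/4\leq\exp(t^2)\,Q_n(B)$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:main}(ii)]
The less likely value of $Y_e$ (either value, if $q_e=1/2$) lies at
distance $\max(q_e,1-q_e)\geq1/2$ from $q_e$, and contributes
$v_e\max(q_e,1-q_e)\geq v_e/2$ to the variance of $Y_e$. Hence, for every
$t>0$,
\[
  1-\theta_n(t)\leq2\Lambda_n\bigl(1/(2t)\bigr)\to0.
\]
The events $C_n=\{L_n>s_n-\log(a_n)\}$ satisfy
$P_n(C_n)\leq a_n\exp(-s_n)=o(a_n)$, so remote contiguity gives
$Q_n(C_n)\to0$. Suppose that $\Delta_n\geq-Ms_n$ for some $M>0$ and
infinitely many $n$. For these $n$, the event $C_n$ contains
$\{L_n>K_n+(M+1)s_n\}$. With $t=M+4$ we have $t\theta_n(t)-2\geq M+1$
for large $n$. Lemma~\ref{lem:lower} then gives
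$Q_n(C_n)\geq\frac14\exp(-t^2)$ infinitely often, a contradiction.
\end{proof}

This completes the proof of theorem~\ref{thm:main}.

\begin{remark}
\label{rem:abs}
The indicator in display (9) of \citep{KR} is printed with $k_e$ in place
of $|k_e|$. The intended condition is \eqref{eq:lind}, the hypothesis of
the Lindeberg-Feller theorem as they state and apply it. The absolute
value cannot be omitted from (ii). Indeed, for $p_e=1/2$ and
$q_e=n^{-2}$, all $k_e$ equal $k=-\log(n^2-1)<0$, so the signed condition
holds trivially, and $s_n\sim|k|/\sqrt2\to\infty$. For large $n$, every
graph satisfies $L_n\leq K_n+|k|/2\leq K_n+s_n$. Thus
$a_n=\exp(-K_n-s_n)$ is admissible, although $\Delta_n/s_n=-1$.
\end{remark}

\subsection{Uniformly small perturbations}
\label{sub:pert}

Lemma~3.7 of \citep{KR} concerns perturbations with
\begin{equation}
  \label{eq:small}
  \limsup_{n\to\infty}\max_ep_e<1,\qquad
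  r_n:=\max_e\frac{|q_e-p_e|}{p_e}\to0.
\end{equation}
Its sufficiency assertions are covered by theorem~\ref{thm:main}(iii).
It further asserts that $a_n=o(\exp(-R_n))$ is necessary when
$R_n\to\infty$.

\begin{example}
\label{ex:counter}
Take $p_e=1/n$ and $q_e=(1+n^{-1/3})/n$. Then \eqref{eq:small} holds and
$R_n=\frac12n^{1/3}\to\infty$. By \eqref{eq:CS}, remote contiguity holds
at the rate $a_n=\exp(-R_n)$, which is not $o(\exp(-R_n))$.
\end{example}

The discrepancy arises because their argument replaces $K_n$ by its upper
bound $R_n$, which is legitimate for sufficiency only. In fact the two
differ asymptotically by a factor of two.

\begin{lemma}
\label{lem:moments}
Under \eqref{eq:small},
\[
  \max_e|k_e|=O(r_n),\qquad s_n^2=(1+O(r_n))R_n,\qquad
  K_n=\tfrac12(1+O(r_n))R_n.
\]
\end{lemma}
\begin{proof}
Put $w_e=p_e(1-p_e)$. For $x$ between $p_e$ and $q_e$ we have
$|x(1-x)-w_e|\leq r_np_e$, so $x(1-x)=(1+O(r_n))w_e$, uniformly in $e$
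and $x$. In particular $v_e=(1+O(r_n))w_e$. Since neither integrand
below changes sign,
\begin{align*}
  k_e&=\int_{p_e}^{q_e}\frac{dx}{x(1-x)}
    =(1+O(r_n))\frac{q_e-p_e}{w_e},\\
  k_eq_e+l_e&=\int_{p_e}^{q_e}\frac{q_e-x}{x(1-x)}\,dx
    =(1+O(r_n))\frac{(q_e-p_e)^2}{2w_e}.
\end{align*}
The first line bounds $|k_e|$, and summation over $e$ gives the estimates
of $s_n^2$ and $K_n$.
\end{proof}

\begin{corollary}
\label{cor:exact}
Assume \eqref{eq:small} and $R_n\to\infty$. Then
\begin{equation}
  \label{eq:exact}
  Q_n\contig a_n^{-1}P_n\quad\Longleftrightarrow\quad
  \frac{K_n+\log(a_n)}{\sqrt{R_n}}\to-\infty.
\end{equation}
In particular, remote contiguity holds if
$\liminf_n\log(1/a_n)/R_n>1/2$, and fails if
$\liminf_n\log(1/a_n)/R_n<1/2$. If also $r_n^2R_n=O(1)$, then $K_n$ may
be replaced by $R_n/2$ in \eqref{eq:exact}.
\end{corollary}
\begin{proof}
By lemma~\ref{lem:moments}, $s_n\sim\sqrt{R_n}\to\infty$ and
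$\max_e|k_e|\to0$, so $\Lambda_n(\ep)=0$ for large $n$. Parts (i) and
(ii) of theorem~\ref{thm:main} give \eqref{eq:exact}. The other
assertions follow from $K_n=R_n/2+O(r_nR_n)$.
\end{proof}

\section{Connectivity properties of perturbed \ER\ graphs}
\label{sec:conn}

Estimates for component sizes typically fail with polynomially small
probability, so we first specialize to polynomial rates.

\begin{corollary}
\label{cor:poly}
Assume \eqref{eq:small}, let $\delta>0$ and put
$\rho=\limsup_nR_n/\log(n)$. If $\rho<2\delta$, then
$P_n(A_n)=O(n^{-\delta})$ implies $Q_n(A_n)\to0$. If $\rho>2\delta$,
then $Q_n\contig n^{\delta}P_n$ fails.
\end{corollary}
\begin{proof}
In the first case take $a_n=n^{-\gamma}$ with $\rho/2<\gamma<\delta$.
Lemma~\ref{lem:moments} gives $s_n^2=O(\log(n))$ and
$\limsup_n\Delta_n/\log(n)<0$, so both terms on the right of
\eqref{eq:Cheb} tend to zero. In the second case, pass to a subsequence
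on which $R_n/\log(n)\to\rho$. Corollary~\ref{cor:exact}, whose proof
applies equally to subsequences, excludes the rate $n^{-\delta}$ because
$\delta/\rho<1/2$.
\end{proof}

In the examples below, $p_e=\lambda/n$ for a fixed $\lambda>0$ and
$q_e=\lambda_e/n$, so that
\[
  R_n=\frac{1}{\lambda(n-\lambda)}\sum_e(\lambda_e-\lambda)^2.
\]
The first case of corollary~\ref{cor:poly} applies when
\begin{equation}
  \label{eq:domain}
  \max_e|\lambda_e-\lambda|\to0,\qquad
  \limsup_{n\to\infty}\frac{\sum_e(\lambda_e-\lambda)^2}{n\log(n)}
  <2\lambda\delta.
\end{equation}
The corresponding conditions in subsections~4.1 and~4.2 of \citep{KR}
amount to the bound $\lambda\delta$ in place of $2\lambda\delta$. We
write $\Cmax$ for the size of the largest component.

\begin{example}[The giant component]
Let $\lambda>1$ and $1/2<\nu<1$, and let $\zeta_\lambda$ be the survival
probability of a branching process with Poisson$(\lambda)$ offspring.
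By theorem~4.8 of \citep{Hofstad16}, there is a $\delta>0$ such that
$P_n\bigl(\bigl|\Cmax-\zeta_\lambda n\bigr|>n^\nu\bigr)=O(n^{-\delta})$.
If \eqref{eq:domain} holds with this $\delta$, then
$\bigl|\Cmax-\zeta_\lambda n\bigr|\leq n^\nu$ with $Q_n$-probability
tending to one.
\end{example}

\begin{example}[Subcritical fragmentation]
Let $\lambda<1$ and $0<c<(\lambda-1-\log(\lambda))^{-1}<c'$. By
theorems~4.4 and~4.5 of \citep{Hofstad16}, the bounds
$c\log(n)<\Cmax<c'\log(n)$ fail with $P_n$-probability $O(n^{-\delta})$
for some $\delta>0$. If \eqref{eq:domain} holds with this $\delta$, they
hold with $Q_n$-probability tending to one.
\end{example}

\begin{example}[The critical graph]
Let $\lambda=1$ and let $(a_n)$ be a rate. By theorem~5.1 of
\citep{Hofstad16}, the bounds
$a_nn^{2/3}\leq\Cmax\leq a_n^{-1}n^{2/3}$ fail with $P_n$-probability
$O(a_n)$. By \eqref{eq:CS}, they hold with $Q_n$-probability tending to
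one whenever $a_n\exp(R_n)\to0$, even if the perturbation is not
uniformly small.
\end{example}

\section{Conclusions and discussion}
\label{sec:conc}

The criterion of Kleijn and Rizzelli follows from the three inequalities
in lemmas~\ref{lem:upper} and~\ref{lem:lower}. We close with two comments
on the hypotheses.

First, the proof of necessity uses Lindeberg's condition only to make
$t\theta_n(t)$ large. With a suitable choice of $t$, it works whenever
$s_n\to\infty$ and
\[
  \sup_{t>0}\;t\,\liminf_{n\to\infty}\theta_n(t)=\infty.
\]
So it is enough that edges with small coefficients carry a fixed positive
share of the variance. For instance, take all $q_e=1/2$, and choose the
$p_e$ so that $k_e=n$ for one edge and $k_e=1$ for the others. Then
$\theta_n(t)\to1/3$ for every $t\geq1$. The criterion remains valid,
although a single edge carries two thirds of the variance in the limit
and \eqref{eq:lind} fails.

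Second, the factor $1/2$ in corollary~\ref{cor:exact} depends on the
perturbation being small: in general the rate in
theorem~\ref{thm:main}(iii) cannot be improved. For $p_e=1/n$ and
$q_e=n^{-3}$ we have $R_n=n/2+o(1)$. The empty graph has
$Q_n$-probability tending to one and $P_n$-probability at most
$\exp(-(n-1)/2)=O(\exp(-R_n))$. For this pair, therefore, no rate with
$a_n\exp(R_n)\to\infty$ is admissible.

\begin{thebibliography}{9}

\bibitem[Cram\'er(1938)]{Cramer38}
Cram\'er, H. (1938).
Sur un nouveau th\'eor\`eme-limite de la th\'eorie des probabilit\'es.
{\em Actualit\'es Scientifiques et Industrielles\/} 736, 5--23.

\bibitem[van~der Hofstad(2016)]{Hofstad16}
van~der Hofstad, R. (2016).
{\em Random Graphs and Complex Networks}, Volume~1.
Cambridge University Press.

\bibitem[Janson(2010)]{Janson10}
Janson, S. (2010).
Asymptotic equivalence and contiguity of some random graphs.
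{\em Random Structures \& Algorithms\/} 36, 26--45. arXiv:0802.1637.

\bibitem[Janson and Warnke(2016)]{JW16}
Janson, S. and L.~Warnke (2016).
The lower tail: Poisson approximation revisited.
{\em Random Structures \& Algorithms\/} 48, 219--246. arXiv:1406.1248.

\bibitem[Kleijn(2021)]{Kleijn21}
Kleijn, B.~J.~K. (2021).
Frequentist validity of Bayesian limits.
{\em Annals of Statistics\/} 49, 182--202.

\bibitem[Kleijn and Rizzelli(2024)]{KR}
Kleijn, B.~J.~K. and S.~Rizzelli (2024).
Contiguity and remote contiguity of some random graphs.
arXiv:2402.11334. Published in {\em Journal of Applied Probability\/} 63
(2026), 316--333.

\bibitem[Kunisky et~al.(2019)]{Kunisky19}
Kunisky, D., A.~S. Wein and A.~S. Bandeira (2019).
Notes on computational hardness of hypothesis testing: predictions using
the low-degree likelihood ratio. arXiv:1907.11636.

\bibitem[Strassen(1962)]{Strassen62}
Strassen, V. (1962).
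Asymptotische Absch\"atzungen in Shannons Informationstheorie.
In {\em Transactions of the Third Prague Conference on Information
Theory}, 689--723.

\end{thebibliography}

\end{document}
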